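\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\RQ}{\mathrm{RQ}}

\begin{document}

\title{On Galerkin Orthogonality and Preconditioning\\ in Graph Disaggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph disaggregation replaces selected vertices of a connected weighted graph by connected local graphs. Hu, Urschel, and Zikatanov proved that, when the weights inside the local graphs meet an explicit threshold, averaging a symmetric positive definite preconditioner for the disaggregated Laplacian gives one for the original Laplacian, at the cost of a factor of at most $1+\epsilon$ in the condition number. We give a short, self-contained proof based on the Pythagorean theorem and the Cauchy--Schwarz inequality. It uses neither the Fictitious Space Lemma nor the stability estimate on which the original proof rests. The same argument lowers the factor $1+\epsilon^{-1}$ in the threshold to $\epsilon^{-1}$, and a path on three vertices shows that no smaller factor works for all graphs.
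\end{abstract}

\noindent\textbf{AMS Subject Classification:} 05C50; 65F08; 65F15

\section{Introduction}

A few vertices of very large degree can dominate the communication cost of parallel computations with a graph Laplacian. Kuhlemann and Vassilevski \cite{KV} proposed to disaggregate such vertices: each is replaced by a small connected graph, whose vertices share out the original edges. Lee, Peng, and Spielman \cite[Section 7.1]{LPS} analyzed splitting into cliques and expanders by means of Schur complements. More recently, Koke \cite{Ko} proved resolvent convergence to the Laplacian of a contracted graph as the weights inside clusters tend to infinity.

Hu, Urschel, and Zikatanov \cite{HUZ} studied the spectral effect of disaggregation with arbitrary connected local graphs. Their paper culminates in the theorem that concerns us here \cite[Theorems 11 and 12]{HUZ}. If the internal weights meet an explicit threshold depending on $\epsilon>0$, then a symmetric positive definite preconditioner $B_D$ for the disaggregated Laplacian $A_D$ induces a preconditioner $B$ for the original Laplacian $A$ with
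\[
\kappa(BA)\le(1+\epsilon)\,\kappa(B_DA_D).
\]
Their proof is the only one that we know. It quotes a semidefinite version \cite{ABMXZ} of the Fictitious Space Lemma \cite{Ne,Xu} and verifies its three hypotheses; see Park and Xu \cite{PX} for a recent treatment of that theory. Most of the work lies in one hypothesis, the stability of averaging in the energy seminorm. To verify it, they sort the edges into classes, absorb cross terms by a weighted Young inequality, and regroup the resulting multiple sums. The local input is an identity of Brannick, Chen, Kraus, and Zikatanov \cite[Lemma 3.2]{BCKZ}.

We keep this local identity, in terms of which the threshold is defined, and replace the global argument. Given a vector $\bm u$ on the original graph, we spread the right-hand side $A\bm u$ evenly over each local graph and solve the disaggregated system. The Rayleigh quotient of the solution $\bm x$ has exactly the same numerator as that of $\bm u$, whatever $B_D$ may be. Moreover, $\bm u$ is the Galerkin approximation of $\bm x$, so the denominators differ by the energy of the Galerkin error. There is no cross term to absorb, and both ends of the spectrum are controlled at once. Galerkin orthogonality is classical, and comparing Rayleigh quotients across two spaces is the idea behind all auxiliary space methods. Our contribution is to combine them so that the abstract lemma and the stability estimate both become unnecessary.

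First, in Section~\ref{sec:setup}, we fix notation and describe the threshold. Section~\ref{sec:proof} then contains the entire proof. Finally, in Section~\ref{sec:sharp}, we show that the resulting constant is attained and extend the bound to every eigenvalue.

\section{Disaggregation and Internal Weights}\label{sec:setup}

For a symmetric positive semidefinite matrix $M$, write $\langle\bm u,\bm v\rangle_M=\langle M\bm u,\bm v\rangle$ and $\|\bm u\|_M^2=\langle\bm u,\bm u\rangle_M$. Let $\mathsf G=(V,E,\omega)$ be a connected undirected graph with $n\ge2$ vertices and positive weights. Its Laplacian $A$ is defined by
\[
\langle\bm u,\bm v\rangle_A=\sum_{e=(i,j)\in E}\omega_e(u_i-u_j)(v_i-v_j).
\]
For $k=1,\dots,m$, replace vertex $k$ by a connected local graph $(V_a^k,E_a^k)$ with $d_k$ vertices and positive weights. The edges of the local graphs are called \emph{internal}, and $V^0$ denotes the set of vertices that are not replaced. Every edge of $\mathsf G$ keeps its weight, and an endpoint $k\le m$ is moved to some vertex of $V_a^k$. These edges are called \emph{external} and form the set $E_{\rm ex}$. The resulting graph $\mathsf G_D$ is connected. It has $N$ vertices and Laplacian $A_D$.

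Let $P:\mathbb R^n\to\mathbb R^N$ copy the value at $k$ to all of $V_a^k$, and let $R:\mathbb R^N\to\mathbb R^n$ take the mean over each $V_a^k$. Both leave the values on $V^0$ unchanged. The differences of $P\bm u$ vanish on internal edges and equal those of $\bm u$ on external edges. Thus
\begin{equation}\label{eq:basic}
A=P^TA_DP,\qquad RP=I,\qquad R\bm 1_N=\bm 1_n.
\end{equation}
A symmetric positive definite $B_D\in\mathbb R^{N\times N}$ induces the preconditioner
\[
B=RB_DR^T,
\]
which is positive definite because $R$ is surjective.

The matrix $BA$ has the same eigenvalues as $A^{1/2}BA^{1/2}$, which we list as $0=\lambda_1(BA)<\lambda_2(BA)\le\dots\le\lambda_n(BA)$. As usual, $\kappa(BA)=\lambda_n(BA)/\lambda_2(BA)$, and likewise for $B_DA_D$. For nonconstant $\bm u$ and $\bm x$, set
\begin{equation}\label{eq:RQ}
\RQ(\bm u)=\frac{\|A\bm u\|_B^2}{\|\bm u\|_A^2},\qquad
\RQ_D(\bm x)=\frac{\|A_D\bm x\|_{B_D}^2}{\|\bm x\|_{A_D}^2}.
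\end{equation}
The first is the Rayleigh quotient of $A^{1/2}BA^{1/2}$ at $A^{1/2}\bm u$, so its minimum and maximum are $\lambda_2(BA)$ and $\lambda_n(BA)$. Those of the second are $\lambda_2(B_DA_D)$ and $\lambda_N(B_DA_D)$.

It remains to describe the threshold. Let $L_k$ be the unweighted Laplacian of the $k$th local graph. For $j\in V_a^k$, put
\[
\bm h_j=\frac1{d_k}(L_k+\bm e_j\bm e_j^T)^{-1}\bm 1_{d_k},\qquad W_k^j=\|\bm h_j\|_{L_k}^2.
\]
The inverse exists because $\|\bm v\|_{L_k}^2+v_j^2=0$ forces $\bm v=\bm 0$. For an external edge $e$, let $c_e\in\{0,1,2\}$ count its endpoints outside $V^0$, and define
\begin{equation}\label{eq:tau}
\gamma_j=\sum_{e\in E_{\rm ex},\ e\ni j}c_e\,\omega_e,\qquad
\tau_k=\sum_{j\in V_a^k}\gamma_jW_k^j.
\end{equation}
An external edge at $j\in V_a^k$ therefore contributes $\omega_eW_k^j$ to $\tau_k$ if it leads to $V^0$, and $2\omega_eW_k^j$ if it leads to another local graph. So $\tau_k$ is the bracketed sum in \cite[(4.10)]{HUZ}, and the hypothesis there is that $\omega_e\ge(1+\epsilon^{-1})\tau_k$ for $e\in E_a^k$. We need only the weaker condition
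\begin{equation}\label{eq:weight}
\omega_e\ge\epsilon^{-1}\tau_k\qquad\text{for all } e\in E_a^k,\quad k=1,\dots,m,
\end{equation}
where $\epsilon>0$ is arbitrary.

\section{Preconditioning Using Galerkin Orthogonality}\label{sec:proof}

The weight condition is used only to show that the deviation of a vector from its local means has little energy on the external edges.

\begin{lemma}\label{lem:local}
Assume \eqref{eq:weight}. If $\bm z\in\mathbb R^N$ and $\bm w=PR\bm z-\bm z$, then
\[
\sum_{e=(i,j)\in E_{\rm ex}}\omega_e(w_i-w_j)^2\le\epsilon\,\|\bm z\|_{A_D}^2.
\]
\end{lemma}

\begin{proof}
Let $j\in V_a^k$, and let $\bm z_k$ be the restriction of $\bm z$ to $V_a^k$. Summing the entries of $(L_k+\bm e_j\bm e_j^T)\bm h_j=\bm 1_{d_k}/d_k$ gives $\bm e_j^T\bm h_j=1$, so $L_k\bm h_j=\bm 1_{d_k}/d_k-\bm e_j$. Hence $w_j=\langle\bm h_j,\bm z_k\rangle_{L_k}$, which is the identity of \cite{BCKZ}, and $w_j^2\le W_k^j\|\bm z_k\|_{L_k}^2$ by Cauchy--Schwarz. Since $\bm w$ vanishes on $V^0$, each external edge satisfies $(w_i-w_j)^2\le c_e(w_i^2+w_j^2)$. Therefore
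\[
\sum_{e=(i,j)\in E_{\rm ex}}\omega_e(w_i-w_j)^2
\le\sum_{j\notin V^0}\gamma_jw_j^2
\le\sum_{k=1}^m\tau_k\|\bm z_k\|_{L_k}^2
\le\epsilon\,\|\bm z\|_{A_D}^2,
\]
where the last step is \eqref{eq:weight}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mathsf G_D$ be a disaggregation of a connected graph $\mathsf G$ with connected local graphs whose weights satisfy \eqref{eq:weight}. Let $B_D$ be symmetric positive definite and $B=RB_DR^T$. Then the nonzero eigenvalues of $BA$ lie in $[\lambda_2(B_DA_D),\,(1+\epsilon)\lambda_N(B_DA_D)]$. In particular,
\[
\kappa(BA)\le(1+\epsilon)\,\kappa(B_DA_D).
\]
\end{theorem}

\begin{proof}
Let $\bm u\in\mathbb R^n$ be nonconstant. By \eqref{eq:basic}, $R^TA\bm u$ is orthogonal to $\bm 1_N$, so we can solve
\begin{equation}\label{eq:lift}
A_D\bm x=R^TA\bm u.
\end{equation}
Then $\|A_D\bm x\|_{B_D}=\|A\bm u\|_B$, that is, the numerators in \eqref{eq:RQ} agree.

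To compare the denominators, write $\bm x=P\bm u+\bm z$. Substituting $A=P^TA_DP$ in \eqref{eq:lift} gives $A_D\bm z=(PR-I)^TA_DP\bm u$, or
\[
\langle\bm z,\bm y\rangle_{A_D}=\langle P\bm u,\,PR\bm y-\bm y\rangle_{A_D}\qquad\text{for all }\bm y\in\mathbb R^N.
\]
The choice $\bm y=P\bm u$ gives $\langle\bm z,P\bm u\rangle_{A_D}=0$, because $RP=I$. Now choose $\bm y=\bm z$. Only external edges contribute to the right-hand side, since $P\bm u$ is constant on each local graph. Cauchy--Schwarz and Lemma~\ref{lem:local} thus give $\|\bm z\|_{A_D}^2\le\|\bm u\|_A\sqrt\epsilon\,\|\bm z\|_{A_D}$, so $\|\bm z\|_{A_D}^2\le\epsilon\|\bm u\|_A^2$. By the Pythagorean theorem,
\begin{equation}\label{eq:pyth}
\|\bm u\|_A^2\le\|\bm x\|_{A_D}^2=\|\bm u\|_A^2+\|\bm z\|_{A_D}^2\le(1+\epsilon)\|\bm u\|_A^2.
\end{equation}
Hence $\bm x$ is nonconstant and
\begin{equation}\label{eq:compare}
\RQ_D(\bm x)\le\RQ(\bm u)\le(1+\epsilon)\,\RQ_D(\bm x).
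\end{equation}
Every value of $\RQ$ therefore lies in the stated interval.
\end{proof}

In \cite{HUZ} the result is phrased in scaled variables. Let $D_s$ be diagonal, with entries $d_k^{-1/2}$ on $V_a^k$ and $1$ on $V^0$, and put $\widetilde P=D_sP$ and $\widetilde A_D=D_s^{-1}A_DD_s^{-1}$. A change of notation yields both of their statements, with a smaller constant.

\begin{corollary}[{cf.\ \cite[Theorems 11 and 12]{HUZ}}]\label{cor:HUZ}
In the setting of Section~\ref{sec:setup}, suppose that $\omega_e\ge(1+\epsilon^{-1})\tau_k$ for all $k$ and all $e\in E_a^k$. Let $\widetilde B_D$ be symmetric positive definite, write $\widetilde B_D=D_sB_DD_s$, and let $B=\widetilde P^T\widetilde B_D\widetilde P$. Then $\kappa(\widetilde B_D\widetilde A_D)=\kappa(B_DA_D)$ and
\[
\kappa(BA)\le\Big(1+\frac{\epsilon}{1+\epsilon}\Big)\kappa(\widetilde B_D\widetilde A_D)\le(1+\epsilon)\,\kappa(\widetilde B_D\widetilde A_D).
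\]
\end{corollary}

\begin{proof}
Since $R=P^TD_s^2$, we have $B=RB_DR^T$. Also, $\widetilde B_D\widetilde A_D=D_s(B_DA_D)D_s^{-1}$. Apply Theorem~\ref{thm:main} with $\epsilon/(1+\epsilon)$ in place of $\epsilon$.
\end{proof}

\begin{remark}
The stability estimate \cite[Lemma 7]{HUZ}, which we did not use, is a consequence of \eqref{eq:pyth}. Given $\bm y\in\mathbb R^N$ with $\bm u=R\bm y$ nonconstant, \eqref{eq:lift} yields
$\|\bm u\|_A^2=\langle\bm x,\bm y\rangle_{A_D}\le\sqrt{1+\epsilon}\,\|\bm u\|_A\|\bm y\|_{A_D}$.
Thus \eqref{eq:weight} implies $\|R\bm y\|_A^2\le(1+\epsilon)\|\bm y\|_{A_D}^2$ for all $\bm y$.
\end{remark}

\section{Sharpness and Interlacing}\label{sec:sharp}

The two observations in this section are not needed for the results above. The first is that equality can hold in Theorem~\ref{thm:main} with a single disaggregated vertex.

\begin{theorem}
Let $\mathsf G$ be the path on three vertices with unit weights. Split its middle vertex in two, so that $\mathsf G_D$ is the path with weights $1,\omega,1$, and let $B_D=A_D^{+}+\bm 1_4\bm 1_4^T$, where $A_D^+$ is the pseudoinverse. Then $\tau_1=1/2$, $\kappa(B_DA_D)=1$, and
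\[
\kappa(BA)=1+\tau_1/\omega.
\]
Consequently, for every $\epsilon>0$, Theorem~\ref{thm:main} becomes false if $\epsilon^{-1}$ in \eqref{eq:weight} is replaced by a smaller factor.
\end{theorem}

\begin{proof}
The local graph is a single edge, across which $\bm h_j$ changes by $1/2$. So $W_1^j=1/4$ and $\gamma_j=1$ at both of its ends, and $\tau_1=1/2$. Since $\RQ_D$ is identically $1$, we have $\kappa(B_DA_D)=1$ and $\RQ(\bm u)=\|\bm x\|_{A_D}^2/\|\bm u\|_A^2$ whenever \eqref{eq:lift} holds. Order the vertices along the paths and put $t=\tau_1/\omega=1/(2\omega)$. Two solutions of \eqref{eq:lift} are
\begin{align*}
\bm u&=(1,-1,1)^T, & \bm x&=(1,-1,-1,1)^T, & \RQ(\bm u)&=1,\\
\bm u&=(1,0,-1)^T, & \bm x&=(1+t,\,t,\,-t,\,-1-t)^T, & \RQ(\bm u)&=1+t.
\end{align*}
Hence $\kappa(BA)\ge1+t$, and Theorem~\ref{thm:main} with $\epsilon=t$ gives the reverse inequality. Finally, $\omega<\epsilon^{-1}\tau_1$ means $t>\epsilon$.
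\end{proof}

The second observation is that $\bm x$ depends linearly on $\bm u$, so \eqref{eq:compare} controls the interior eigenvalues as well.

\begin{corollary}
With the hypotheses of Theorem~\ref{thm:main},
\[
\lambda_i(B_DA_D)\le\lambda_i(BA)\le(1+\epsilon)\,\lambda_{N-n+i}(B_DA_D),\qquad i=2,\dots,n.
\]
\end{corollary}

\begin{proof}
The linear map $\bm u\mapsto\bm x=A_D^+R^TA\bm u$ from $\bm 1_n^\perp$ to $\bm 1_N^\perp$ is injective by \eqref{eq:pyth}, so it preserves the dimension of subspaces. By the Courant--Fischer theorem, with $S$ ranging over subspaces of $\bm 1_n^\perp$,
\[
\lambda_i(BA)=\min_{\dim S=i-1}\ \max_{\bm 0\ne\bm u\in S}\RQ(\bm u)
=\max_{\dim S=n-i+1}\ \min_{\bm 0\ne\bm u\in S}\RQ(\bm u).
\]
For $\RQ_D$ and subspaces of $\bm 1_N^\perp$ of the same dimensions, these two expressions equal $\lambda_i(B_DA_D)$ and $\lambda_{N-n+i}(B_DA_D)$, respectively. Use the left inequality of \eqref{eq:compare} in the first and the right inequality in the second.
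\end{proof}

\end{document}
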